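# LocalNewton One Worker at a Time: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

LocalNewton is a distributed second-order method in which workers take $L$ Newton steps on their own data between model averagings. Gupta et al. stated two guarantees for it: linear convergence up to an error floor for $L=1$, and a descent inequality for general $L$. We derive both, with better constants and the same sample size, from one observation: up to sampling error, every local step already decreases the *global* objective. Averaging is then handled by Jensen's inequality.

The original statements need a correction. They apply sampling estimates proved at a fixed point to iterates that depend on the sample, and we show by a counterexample that both are false as printed. We prove their conclusions whenever those estimates hold at the iterates, and we prove the estimates for samples independent of the current point. For the line search we keep, as an explicit assumption, a weak form of the local smoothness that the original proof uses.

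## 1 Introduction

When the latency between machines is high, the cost of distributed training is governed by the number of communication rounds. LocalNewton [1] reduces this number by using curvature information and by letting each worker run several iterations between synchronizations.

Its analysis in [1] follows the averaged model. The global objective is expanded along the average of the local directions. Strong convexity of the local objectives converts the resulting inner products into local decreases, which a further lemma bounds. This computation is carried out for each part of [1, Theorem 4.3] and again for [1, Theorem 4.4], and it uses two different concentration inequalities for gradients. Here we follow a single worker and average only at the end.

**Our contributions.**

1. *Simplicity*: All three guarantees follow from a single one-step inequality (Lemma 4.2). We never compare local and global function values, expand the square of a sum of steps, or use the vector Bernstein inequality.

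2. *Convergence guarantees*: The contraction factors, error floors and failure probabilities improve on those of [1], at the same sample size (Remark 1).

3. *Hypotheses*: The theorems of [1] cannot be proved verbatim, since they can fail for every partition of the data that is reused across iterations (Proposition 4.5). Our probability bounds therefore use independent partitions. They also use a smoothness condition, Assumption 5, which is weaker than what the proof in [1] relies on but is absent from its theorem statements. Remarks 2 and 3 delimit both points.

**Related Work.** The closest work is [1], and we know of no other proof of its theorems. Our one-step estimate is the standard descent argument for an inexact Newton direction, used for sub-sampled Newton methods by Roosta-Khorasani and Mahoney [2]. Bounding an Armijo step through the smoothness of the sampled function is also standard [3]. Combining independent descent steps by convexity goes back at least to Mangasarian [4].

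The gradient sampling bound below is the one used in [1] and, earlier, by Ghosh, Maity and Mazumdar [5]. Erdogdu and Montanari [6] distinguish independent from reused samples and treat the latter by uniform bounds, as we do in Remark 4. Our counterexample lets the iterate encode the sample, in the spirit of the lower bounds of Amir, Koren and Livni [7].

## 2 Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $[n]=\{1,\dots,n\}$. Superscripts index workers and subscripts index iterations.

**Problem Setup.** The objective is
$$f(\mathbf w)=\frac1n\sum_{i=1}^n f_i(\mathbf w),\qquad \mathbf w\in\mathbb R^d,$$
with gradient $\mathbf g=\nabla f$ and minimizer $\mathbf w^*$.

**Data distribution at each worker.** The set $[n]$ is partitioned uniformly at random into sets $\mathcal S_1,\dots,\mathcal S_K$ of size $s=n/K$. Worker $k$ uses
$$f^k=\frac1s\sum_{i\in\mathcal S_k}f_i,\qquad \mathbf g^k=\nabla f^k,\qquad \mathbf H^k=\nabla^2f^k .$$
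In particular, $\frac1K\sum_k f^k=f$.

We call the partition *fixed* if it is drawn once, as in [1]. We call the partitions *fresh* if the one used at each iteration is independent of the models at which it is used. For $L=1$, this means that the current model is regarded as given before the data are split. For $L>1$, fresh partitions can be drawn in advance. They need no extra synchronization, but each worker must have access to more data.

## 3 Algorithm

All workers start from a point $\bar{\mathbf w}_0$. Let $\bar{\mathbf w}_t=\frac1K\sum_k\mathbf w_t^k$. At iteration $t$, worker $k$ does the following.

1. If $L$ divides $t$, it replaces $\mathbf w_t^k$ by $\bar{\mathbf w}_t$.
2. It computes $\mathbf g_t^k=\mathbf g^k(\mathbf w_t^k)$ and $\mathbf p_t^k=\mathbf H^k(\mathbf w_t^k)^{-1}\mathbf g_t^k$. (For definiteness, $\mathbf p_t^k=\mathbf 0$ if the Hessian is singular.)
3. It sets $\mathbf w_{t+1}^k=\mathbf w_t^k-\alpha_t^k\mathbf p_t^k$, where $\alpha_t^k$ is the largest $\alpha\le\alpha^\star$ such that
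$$f^k(\mathbf w_t^k-\alpha\mathbf p_t^k)\le f^k(\mathbf w_t^k)-\alpha\beta\,(\mathbf p_t^k)^\top\mathbf g_t^k. \tag{1}$$

Here $\beta\in(0,1/2]$, and $\alpha^\star>0$ is specified below.

## 4 Convergence Guarantees

**Assumptions.** As in [1], for all $\mathbf w\in\mathbb R^d$ and $i\in[n]$:

1. $f_i$ is twice differentiable.
2. $\nabla^2f(\mathbf w)\succeq\kappa\mathbf I$, where $\kappa>0$.
3. $\nabla^2f(\mathbf w)\preceq M\mathbf I$.
4. $\mathbf 0\preceq\nabla^2f_i(\mathbf w)\preceq B\mathbf I$.

The lower bound in Assumption 4 is implicit in [1], where the matrix Chernoff inequality is applied to these Hessians.

Fix $\epsilon,\epsilon_1\in(0,1/2)$ and $\delta\in(0,1)$. Let $\Gamma$ bound $\max_i\|\nabla f_i\|$ at the points from which the steps under consideration are taken. (By strong convexity, no such bound holds on all of $\mathbb R^d$.) Put
$$\mu=(1-\epsilon)\kappa,\qquad \eta=\frac{\Gamma}{\sqrt s}\Bigl(1+\sqrt{2\log(1/\delta)}\Bigr),\qquad \psi=\frac{\alpha^\star\beta}{(1+\epsilon)M}.$$
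We call a step of worker $k$ from $\mathbf w$ *accurate* if
$$\mu\mathbf I\preceq\mathbf H^k(\mathbf w)\preceq(1+\epsilon)M\mathbf I\qquad\text{and}\qquad\|\mathbf g^k(\mathbf w)-\mathbf g(\mathbf w)\|\le\eta. \tag{2}$$

**Lemma 4.1.** *Let Assumptions 1–4 hold, and let*
$$s\ge\frac{4B}{\kappa\epsilon^2}\log\frac{2dK}{\delta}. \tag{3}$$
*For each fixed $\mathbf w$ and $k$, the bounds (2) hold with probability at least $1-2\delta$.*

*Proof.* See Appendix A. ∎

**Step-size selection.** We take the cap from [1]:
$$\alpha^\star\le\min\left\{\frac{(1-\beta)\kappa}{M},\ \frac{2\beta\kappa^2}{3M(M-\kappa/4)}\right\}.$$
Since $\beta\le1/2$ and $\kappa\le M$, this implies
$$\alpha^\star\le\frac{4\kappa^2}{9M^2}\le\frac{4\kappa}{9M}. \tag{4}$$
The test (1) evaluates $f^k$ away from the current point, so we also assume:

5. The local functions in use are $M'$-smooth, where $M'=2\kappa/(3\alpha^\star)$.

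By (4), $M'\ge 3M^2/(2\kappa)\ge(1+\epsilon)M$. Assumption 5 is therefore weaker than the $(1+\epsilon)M$-smoothness of $f^k$ used in [1].

The next lemma carries the argument. It concerns $f$, although the worker sees only $f^k$.

**Lemma 4.2.** *Under Assumptions 1–5, every accurate step satisfies*
$$f(\mathbf w_{t+1}^k)-f(\mathbf w_t^k)\le-\psi\|\mathbf g_t^k\|^2+\frac{\alpha^\star\eta}{\mu}\|\mathbf g_t^k\|. \tag{5}$$

*Proof.* See Appendix A. ∎

Write $\Delta_t=f(\bar{\mathbf w}_t)-f(\mathbf w^*)$.

**Theorem 4.3 ($L=1$ case).** *Let Assumptions 1–5 hold, and suppose that the $K$ steps of iteration $t$ are accurate. With fresh partitions and (3), this has probability at least $1-2K\delta$. Then:*

1. *If $2\eta\le\epsilon_1G$, where $G=\min_k\|\mathbf g^k(\bar{\mathbf w}_t)\|$, then*
$$\Delta_{t+1}\le\bigl(1-2\kappa(\psi-\epsilon_1/\mu)\bigr)\Delta_t .$$
2. *In all cases,*
$$\Delta_{t+1}\le(1-2\kappa\psi)\Delta_t+\frac{\alpha^\star\eta\Gamma}{\mu}.$$

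*Proof.* We average (5) over the workers and use convexity of $f$. See Appendix B. ∎

**Theorem 4.4 ($L\ge1$ case).** *Let Assumptions 1–5 hold, let $t_0$ be a synchronization time, and let $t_0\le t<t_0+L$. Suppose that all steps of iterations $t_0,\dots,t$ are accurate. With fresh partitions and (3), this has probability at least $1-2LK\delta$. Then*
$$f(\bar{\mathbf w}_{t+1})-f(\bar{\mathbf w}_{t_0})\le-\psi\sum_{\tau=t_0}^t\frac1K\sum_{k=1}^K\|\mathbf g_\tau^k\|^2+\frac{\alpha^\star\eta L\Gamma}{\mu}.$$

*Proof.* We sum (5) along each worker's path before averaging. See Appendix C. ∎

**Remark 1 (constants).** These inequalities imply those of [1, Theorems 4.3 and 4.4].

| Quantity | In [1] | Here |
|---|---|---|
| $C_1$ in the rate $1-2\kappa C_1$ | $(1-\epsilon)\psi/2-\epsilon_1/\mu$ | $\psi-\epsilon_1/\mu$ |
| $C_2$ in the rate $1-2\kappa C_2$ | $(1-\epsilon)\psi/2$ | $\psi$ |
| Descent constant $C$ for $L\ge1$ | two printed values, both below $\psi$ | $\psi$ |
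| Error floor | $\eta L\Gamma/\mu$ | $\alpha^\star\eta L\Gamma/\mu$ |
| Failure probability | $6LK\delta$ | $2LK\delta$ |

The statements of [1] are vacuous unless $\delta<1/6$. In that range, $2\eta\le\epsilon_1G$ follows from $s\ge24\,\Gamma^2\log(1/\delta)/(\epsilon_1G)^2$. The corresponding requirement in [1] is $s\gtrsim\Gamma^2\log(d/\delta)/(\epsilon_1G)^2$.

**Remark 2 (the sampling estimates).** Lemma 4.1 of [1] asserts the Hessian bounds in (2) for all $\mathbf w$ at once, and Appendix D of [1] applies the gradient bound at data-dependent iterates. If the estimates are granted in this way, then Assumption 5 holds and the steps are accurate, so our proof needs nothing further. However, [1] establishes them only at a fixed point.

For $L>1$, the proof in [1] invokes the gradient bound only at $\bar{\mathbf w}_{t_0}$, but it relies on the invalid inequality $\|\sum_\tau\mathbf a_\tau\|^2\le\sum_\tau\|\mathbf a_\tau\|^2$. Agreement of gradients at one point does not ensure descent. For example, $f^1=w+w^2/2$ and $f^2=w+9w^2/2$ have the same derivative at $0$. Their minimizers average to $-5/9$, and $f(-5/9)>f(0)$.

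**Remark 3 (the line search).** Convexity of the losses gives $\mathbf H^k\preceq\min\{B,KM\}\mathbf I$ for every partition. Thus Assumption 5 is automatic if $K\le3M/(2\kappa)$ or $B\le3M^2/(2\kappa)$.

Its only role is to ensure $\alpha_t^k\ge3\alpha^\star/4$. It is therefore unnecessary for the constant step $\alpha^\star$, which is the step that the analysis in [1] takes the line search to return. Without Assumption 5, our proofs hold with $\alpha^\star$ replaced, in $\psi$ and in the lower bound on $\alpha_t^k$, by $\min\{\alpha^\star,\,2\kappa/(3\min\{B,KM\})\}$. We do not know whether the constants of [1] can be kept in that generality.

**Remark 4 (fixed partitions).** Our inequalities are deterministic, so any uniform version of (2) transfers them to a fixed partition. Let $\Gamma$ bound the sample gradients on a set $W$. Suppose that $W$ contains $N$ points such that, for every $\mathbf w\in W$, one of them, $\mathbf v$, satisfies
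$$\|\nabla^2f_i(\mathbf w)-\nabla^2f_i(\mathbf v)\|\le\frac{\epsilon\kappa}2,\qquad\|\nabla f_i(\mathbf w)-\nabla f_i(\mathbf v)\|\le\frac{\Gamma}{2\sqrt s}\qquad\text{for all }i.$$
Let $s\ge\frac{16B}{\kappa\epsilon^2}\log\frac{2dKN}\delta$, and apply Lemma 4.1 at these points with parameters $\epsilon/2$ and $\delta/N$. By the triangle inequality, with probability at least $1-2K\delta$, (2) holds for all workers throughout $W$, with $\eta$ replaced by $\Gamma(2+\sqrt{2\log(N/\delta)})/\sqrt s$. The inequalities of both theorems then hold with this $\eta$ in every round whose iterates lie in $W$.

Finally, we show that a fixed partition does require some additional hypothesis. This result is not used in the proofs above.

**Proposition 4.5.** *Let $K=2$, $\kappa=M=1$, $B=2$, $\beta=1/2$ and $\alpha^\star=1/4$. Fix $L\ge1$, and put $m=\max\{1,L-1\}$ and $d=2m+1$. For every $s\ge5$ there are losses satisfying Assumptions 1–5, with $f(\mathbf w)=\|\mathbf w\|^2/2$, and a starting point with $f(\bar{\mathbf w}_0)\le1$, such that the following holds for every fixed partition. At iterations $\tau=0,\dots,m$, the bound $\Gamma=3$ is valid and $\|\mathbf g_\tau^k\|^2\ge1/2$. Moreover,*
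$$f(\bar{\mathbf w}_1)\ge\frac14\qquad\text{and}\qquad f(\bar{\mathbf w}_{m+1})\ge f(\bar{\mathbf w}_1)-\frac1s .$$

*Proof.* See Appendix D. ∎

Fix $\epsilon$ and $\delta<1/(12L)$, and let $s\to\infty$. Then (3) holds and $\eta\to0$. For $L=1$, Theorem 4.3 of [1] predicts at $t=1$ a decrease bounded away from zero (in part 1, take $\epsilon_1$ small), whereas the decrease is at most $1/s$. For any descent constant $C>0$ and $L>2/C$, Theorem 4.4 of [1] predicts a decrease of $CL/2-o(1)>1$ in the first round, which exceeds the initial optimality gap. Both predictions fail with probability one. In particular, redrawing the partition only once per round does not repair the second theorem.

## 5 Conclusion

Up to sampling error, each LocalNewton worker runs a descent method on the global objective, and convexity passes the workers' mean progress to the averaged model. This accounts for the guarantees at every $L$. The delicate point is the dependence of the iterates on the data, which must be handled by independent samples or by uniform estimates.

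## Appendix A. Auxiliary Lemmas and their Proofs

We use three classical facts.

- **Matrix Chernoff** [8, Theorem 2.2]. Consider a finite family of $d\times d$ matrices between $\mathbf 0$ and $B\mathbf I$, whose mean has extreme eigenvalues $\lambda_-\le\lambda_+$. Let $\mathbf A$ be the mean of $s$ of them, drawn uniformly without replacement. For $0<\epsilon<1$,
$$\mathbb P\bigl(\lambda_{\min}(\mathbf A)\le(1-\epsilon)\lambda_-\bigr)\le de^{-\epsilon^2s\lambda_-/(2B)},\qquad\mathbb P\bigl(\lambda_{\max}(\mathbf A)\ge(1+\epsilon)\lambda_+\bigr)\le de^{-\epsilon^2s\lambda_+/(3B)}.$$
- **Hoeffding's comparison** ([9, Theorem 4]; see [10] for vectors). The expectation of a convex function of a sum of vectors sampled without replacement is at most its expectation under sampling with replacement.
- **Bounded differences** [11]. Let $Y$ be a function of $s$ independent variables that changes by at most $c$ when one variable is changed. Then $\mathbb Ee^{\theta(Y-\mathbb EY)}\le e^{\theta^2sc^2/8}$ for all $\theta$.

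**Proof of Lemma 4.1.** By matrix Chernoff and (3), the Hessian bounds fail with probability at most $2de^{-\epsilon^2s\kappa/(3B)}\le\delta$.

For the gradient bound we may take $\Gamma=\max_i\|\nabla f_i(\mathbf w)\|>0$. Let $Z=\|\mathbf g^k(\mathbf w)-\mathbf g(\mathbf w)\|$, and let $Y$ be the same quantity under sampling with replacement. Then $\mathbb EY\le(\mathbb EY^2)^{1/2}\le\Gamma/\sqrt s$, and changing one sample changes $Y$ by at most $2\Gamma/s$. Hence, for $\theta>0$,
$$\mathbb Ee^{\theta Z}\le\mathbb Ee^{\theta Y}\le\exp\left(\frac{\theta\Gamma}{\sqrt s}+\frac{\theta^2\Gamma^2}{2s}\right).$$
Markov's inequality with $\theta=\sqrt{2s\log(1/\delta)}/\Gamma$ gives $\mathbb P(Z>\eta)\le\delta$. ∎

**Proof of Lemma 4.2.** Write $\mathbf w,\mathbf q,\mathbf p,\alpha$ for $\mathbf w_t^k,\mathbf g_t^k,\mathbf p_t^k,\alpha_t^k$, and put $D=\mathbf p^\top\mathbf q$. Since $\mathbf q=\mathbf H^k(\mathbf w)\mathbf p$ and $\mu\ge\kappa/2$, the Hessian bounds in (2) give
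$$\|\mathbf p\|^2\le\frac{2D}{\kappa},\qquad\|\mathbf p\|\le\frac{\|\mathbf q\|}{\mu},\qquad D\ge\frac{\|\mathbf q\|^2}{(1+\epsilon)M}. \tag{6}$$

The step $a=3\alpha^\star/4$ passes the test (1). Indeed, $M'a=\kappa/2$, so
$$f^k(\mathbf w-a\mathbf p)-f^k(\mathbf w)\le-aD+\tfrac12M'a^2\|\mathbf p\|^2\le-\tfrac12aD\le-a\beta D .$$
Thus $a\le\alpha\le\alpha^\star$.

Next, $M$-smoothness of $f$ and $\|\mathbf q-\mathbf g(\mathbf w)\|\le\eta$ give
$$f(\mathbf w-\alpha\mathbf p)-f(\mathbf w)\le-\alpha D+\alpha\eta\|\mathbf p\|+\tfrac12M\alpha^2\|\mathbf p\|^2\le-\alpha\Bigl(1-\frac{M\alpha}{\kappa}\Bigr)D+\frac{\alpha^\star\eta}{\mu}\|\mathbf q\|.$$
By (4), the function $x(1-Mx/\kappa)$ increases on $[0,\alpha^\star]$, and $Ma/\kappa\le1/3$. Hence
$$\alpha\Bigl(1-\frac{M\alpha}{\kappa}\Bigr)\ge\frac23a=\frac{\alpha^\star}2\ge\beta\alpha^\star .$$
The last bound in (6) now gives (5). ∎

## Appendix B. Proof of Theorem 4.3

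For the probability bound, condition on $\bar{\mathbf w}_t$, apply Lemma 4.1 to each worker, and take a union bound.

All workers start from $\bar{\mathbf w}_t$, so the vectors $\mathbf g_t^k$ have mean $\mathbf g_t=\mathbf g(\bar{\mathbf w}_t)$. By convexity of the squared norm and strong convexity of $f$,
$$\frac1K\sum_k\|\mathbf g_t^k\|^2\ge\|\mathbf g_t\|^2\ge2\kappa\Delta_t .$$
Since $f(\bar{\mathbf w}_{t+1})\le\frac1K\sum_kf(\mathbf w_{t+1}^k)$, averaging (5) yields
$$\Delta_{t+1}\le(1-2\kappa\psi)\Delta_t+\frac{\alpha^\star\eta}{\mu}\max_k\|\mathbf g_t^k\|. \tag{7}$$
Part 2 follows from $\|\mathbf g_t^k\|\le\Gamma$.

In part 1 we have $\eta\le\frac{\epsilon_1}2\|\mathbf g_t^k\|\le\frac14\|\mathbf g_t^k\|$ for each $k$, so (2) gives $\|\mathbf g_t^k\|\le\frac43\|\mathbf g_t\|$. Therefore
$$\eta\|\mathbf g_t^k\|\le\tfrac{\epsilon_1}2\|\mathbf g_t^k\|^2\le\epsilon_1\|\mathbf g_t\|^2\le2M\epsilon_1\Delta_t,$$
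where the last step uses $M$-smoothness. As $\alpha^\star M\le\kappa$, the last term of (7) is at most $2\kappa\epsilon_1\Delta_t/\mu$. ∎

## Appendix C. Proof of Theorem 4.4

There are at most $LK$ steps. Applying Lemma 4.1 to each, conditionally on its starting point, and taking a union bound gives the probability bound.

Sum (5) along the path of worker $k$, using $\mathbf w_{t_0}^k=\bar{\mathbf w}_{t_0}$ and $\|\mathbf g_\tau^k\|\le\Gamma$:
$$f(\mathbf w_{t+1}^k)-f(\bar{\mathbf w}_{t_0})\le-\psi\sum_{\tau=t_0}^t\|\mathbf g_\tau^k\|^2+\frac{\alpha^\star\eta L\Gamma}{\mu}.$$
Average over $k$ and use $f(\bar{\mathbf w}_{t+1})\le\frac1K\sum_kf(\mathbf w_{t+1}^k)$. ∎

## Appendix D. Proof of Proposition 4.5

The first step will record the partition in some very small coordinates. We make the local Hessians nearly singular at the resulting points, which stalls the line search.

**Encoding the partition.** Let $n=2s$, $\sigma=1/(s\sqrt{2m})$ and $a_i=2^{-i}-\frac1n\sum_{j=1}^n2^{-j}$. For a set $S\subset[n]$ of size $s$, put $a_S=\frac1s\sum_{i\in S}a_i$. We have $|a_i|<1/2$, the numbers $a_S$ are distinct, and $a_{[n]\setminus S}=-a_S$. Define
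$$u_S=\sigma-\frac{\sigma}{4(1-a_S^2)}\quad\text{if }L=1,\qquad u_S=\sigma-\frac{\sigma}{4(1+a_S)}\quad\text{if }L>1.$$
Say that $S$ has type $1$ if $1\in S$, and type $0$ otherwise. The points $u_S$ lie in $(\sigma/2,\sigma)$ and are distinct within each type. Choose nondegenerate closed intervals $J_S\subset(\sigma/2,\sigma)$, centered at $u_S$ and disjoint within each type.

**The losses.** Let $h\in(0,1/2)$ be small, and put $h_\tau=h^{m+1-\tau}$ for $\tau\in[m]$. For each $i\in[n]$, $c\in\{0,1\}$ and $\tau\in[m]$, define a continuous function $b_{i,c,\tau}$ by the following values, with linear interpolation in between:

- it is $0$ outside $(0,2\sigma)$, and it is $a_i$ at $\sigma$;
- on $J_S$, for each $S$ of type $c$, it is $-(1-h_\tau)$ if $i\in S$ and $1-h_\tau$ otherwise.

Then $\sum_ib_{i,c,\tau}=0$ and $|b_{i,c,\tau}|\le1-h_\tau$. For $\mathbf w=(y,(z_{c,\tau})_{c,\tau})\in\mathbb R^{2m+1}$, set
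$$f_i(\mathbf w)=\frac12\|\mathbf w\|^2+\sum_{c,\tau}\int_\sigma^{z_{c,\tau}}\!\!\int_\sigma^x b_{i,c,\tau}(v)\,dv\,dx,\qquad\bar{\mathbf w}_0=(1,\sigma,\dots,\sigma).$$
Thus $f=\frac12\|\mathbf w\|^2$ and $f(\bar{\mathbf w}_0)\le1$. Each $\nabla^2f_i$ is diagonal, with entry $1$ for $y$ and an entry in $[h_\tau,2]$ for $z_{c,\tau}$. Assumptions 1–5 hold, since $M'=8/3$. The inner integrals are at most $\sigma$ in absolute value, so
$$\|\nabla f_i(\mathbf w)-\mathbf w\|\le\frac1s,\qquad\Bigl|f_i(\mathbf w)-\tfrac12\|\mathbf w\|^2\Bigr|\le\frac{\|\mathbf w-\bar{\mathbf w}_0\|}{s}. \tag{8}$$

**The first step.** Consider a worker $k$ holding a set $S$ of type $c$. At $\bar{\mathbf w}_0$ its gradient is $\bar{\mathbf w}_0$, and its Hessian is $\operatorname{diag}(1,1+a_S,\dots,1+a_S)\succeq\frac12\mathbf I$. Since $f^k$ is $2$-smooth, the step $\alpha^\star=1/4$ passes (1). After averaging in the case $L=1$, the worker therefore begins iteration $1$ at $(3/4,u_S,\dots,u_S)$. In particular,
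$$\frac9{32}\le f(\bar{\mathbf w}_1)\le\frac9{32}+\frac1{2s^2}. \tag{9}$$

By (8) and $s\ge5$, we have $f^k\le1$ at this point and $f^k>1$ wherever $\|\mathbf w\|\ge2$. The line search never increases $f^k$, and no averaging occurs between steps $1,\dots,m$. These steps thus stay in the ball of radius $2$. So each has length at most $4$, and $\Gamma=3$ is valid by (8).

**The later steps stall.** We show by induction that $\alpha_\tau^k=O(h_\tau)$ for $\tau\in[m]$ as $h\to0$. The implied constants may depend on $s$, $m$ and $S$.

Suppose this holds for $1\le j<\tau$, and consider the coordinate $z=z_{c,\tau}$. The corresponding entry of each earlier Newton direction is at most $3/h_\tau$ in absolute value. Since the start of iteration $1$, this coordinate has therefore moved by at most
$$\sum_{1\le j<\tau}O(h_j/h_\tau)=O(h).$$
For small $h$ it still lies in $J_S$. There, the local Hessian entry equals $h_\tau$, while the local gradient entry is at least $z-(\sigma-z)\ge2\min J_S-\sigma>0$. Hence
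$$\alpha_\tau^k\le\frac4{\|\mathbf p_\tau^k\|}\le\frac{4h_\tau}{2\min J_S-\sigma},$$
which completes the induction.

Each step multiplies $y$ by $1-\alpha_\tau^k$. So $y=3/4-O(h)$ for both workers at times $1,\dots,m+1$. It follows that $\|\mathbf g_\tau^k\|^2\ge9/16-O(h)$ for $\tau\le m$, and that $f(\bar{\mathbf w}_{m+1})\ge9/32-O(h)$. There are finitely many partitions, so one sufficiently small $h$ works for all of them. Together with (9), this proves the proposition. ∎
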